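# Sharp Sample Size Thresholds for the Convexity and Accuracy of Partial Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Cheng, Gicquel and Lisser showed that the partial sample average approximation (PSAA) of a chance constraint is convex when every decision satisfies a concave point condition in every scenario. We replace that condition by regularity assumptions: the decision set is bounded, the concave constraint functions are Lipschitz, and the sampled vector is a Lipschitz image of a Gaussian vector. For any unsampled vector with a concave point, we bound the probability that the PSAA feasible set is nonconvex. For Weibull-type tails and fixed problem dimensions, we determine the worst-case sample size at which convexity is lost, sharply on the logarithmic scale as the risk level $\eta$ tends to zero. For normal noise this size is $\eta^{-1/\rho+o(1)}$, where $\rho<1$ is explicit. In the normal case we also show that $\eta^{-\rho-o(1)}$ samples give any fixed relative accuracy in the risk level, and that no method which learns the sampled distribution only from samples has a better worst-case exponent.

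## 1 Introduction

We study the chance constrained problem

$$\min\ f(x)\quad\text{s.t.}\quad \mathbb P\{g_j(x,\xi_1)\ge \xi_{2j},\ j=1,\dots,m\}\ge1-\eta,\quad x\in X, \tag{1}$$

where $X\subset\mathbb R^n$ is convex, $f$ is convex and continuous, $\eta\in(0,1)$, and the random vectors $\xi_1$ and $\xi_2$ are independent.

The PSAA method of Cheng, Gicquel and Lisser [6] samples $\xi_1$ and integrates $\xi_2$ exactly. It has been applied to lot sizing [9] and power system planning [13]. Theorem 3 of [6] gives a convex feasible set if $g(x,\hat\xi_1^t)\ge z^*$ for all $x\in X$ and all samples $\hat\xi_1^t$, where the distribution function of $\xi_2$ is concave above $z^*$. This hypothesis concerns even decisions that are far from feasible. The convergence result of [6] gives no rate.

Three other lines of work are close to ours. First, eventual convexity results [11, 20] concern the true feasible set at small risk levels. Second, PSAA with normal noise gives a Gaussian mixture constraint. Such constraints are nonconvex in general and have been treated by branch and bound [12] and integer programming [8]; kernel smoothing [17] likewise gives nonconvex programs. Third, the sample size at small $\eta$ can be reduced by changing the sampling distribution [2, 16]. With samples from the original distribution, Choi et al. [7] obtain a polynomial reduction by scaling the decision. They assume asymptotic homogeneity, and prove feasibility and a cost bound.

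We improve the theory of [6] in two ways, under the regularity assumptions of section 3.

- **Convexity.** Theorem 1 gives convexity with an explicit probability, without the hypothesis $g(x,\hat\xi_1^t)\ge z^*$. Theorem 2 is a converse. For Weibull-type tails and fixed $n,m$, the two match on the logarithmic scale as $\eta\to0$ (Theorem 3). The counterexamples have a Lipschitz constant in $x$ that grows polylogarithmically in $1/\eta$, which the positive result allows.
- **Accuracy.** For normal $\xi_2$, Theorem 4 gives finite sample bounds. Theorem 5 shows that, for fixed $n,m$, PSAA attains the minimax exponent of the sample size, at constant and at polynomially small relative error.

Section 2 recalls the standard sampling methods, and section 3 gives the assumptions. The results are proved in section 4 and applied to bilinear constraints in section 5.

## 2 Scenario approach and SAA method

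The scenario approach enforces all sampled constraints. For convex constraints, a sample of order $(n+\log(1/\beta))/\eta$ makes its solution feasible with confidence $1-\beta$ [4]. Sample average approximation (SAA) replaces the violation probability by an empirical frequency [15]. For an event of small probability $\eta$, this frequency has relative standard deviation about $(N\eta)^{-1/2}$. Its natural sample size for relative accuracy $\varepsilon$ is therefore $\varepsilon^{-2}\eta^{-1}$.

We measure accuracy as follows. Let $X(\eta)$ be the feasible set of (1) and $f^*(\eta)$ its optimal value.

**Definition 1** Suppose $X((1-\varepsilon)\eta)\neq\emptyset$. A point $x$ is an *$\varepsilon$-solution* if $x\in X(\eta)$ and $f(x)\le f^*((1-\varepsilon)\eta)$.

## 3 Partial sample average approximation

Let $F$ be the distribution function of $\xi_2$, let $g=(g_1,\dots,g_m)$, and let $\hat\xi_1^1,\dots,\hat\xi_1^N$ be independent copies of $\xi_1$. Put

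$$q(x,w)=1-F(g(x,w)),\qquad r(x)=\mathbb E\,q(x,\xi_1),\qquad r_N(x)=\frac1N\sum_{t=1}^Nq(x,\hat\xi_1^t).$$

Then $X(\eta)=\{x\in X:r(x)\le\eta\}$. The PSAA problem at level $\eta$ minimizes $f$ over

$$X_N(\eta)=\{x\in X:r_N(x)\le\eta\}.$$

**Assumption 1** Each $g_j(\cdot,w)$ is concave on $X$. The vector $\xi_2$ has a *concave point* $z^*$, that is, $F$ is concave on $\{z\ge z^*\}$.

**Assumption 2** The set $X$ is compact and lies in a ball of radius $R$. We have $\xi_1=T(W)$, where $W$ is a standard normal vector of any dimension and $T$ is 1-Lipschitz. There are constants $\sigma,L>0$ and an $L$-Lipschitz function $\ell\ge0$ with $\mathbb E\ell(\xi_1)\le L$ such that, for all $j$, all $x,x'\in X$ and all $w,w'$,

$$|g_j(x,w)-g_j(x,w')|\le\sigma\|w-w'\|,\qquad |g_j(x,w)-g_j(x',w)|\le\ell(w)\|x-x'\|.$$

Norms are Euclidean. Assumption 1 comes from [6], while Assumption 2 is additional. After rescaling, it covers normal vectors and uniform vectors on boxes. The map $T$ need not be known, and $g_j$ need not be concave in $w$.

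We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $Q=1-\Phi$. Upper bounds on probabilities are understood as outer probabilities where necessary. We use the Gaussian isoperimetric inequality [3] in the following form, obtained by applying it to the set $\{v\circ T\le c\}$.

**Lemma 1** *Let $\xi_1$ be as in Assumption 2, let $v$ be $\sigma$-Lipschitz, and let $u\ge0$. If $\mathbb P\{v(\xi_1)\le c\}\ge Q(b)$, then $\mathbb P\{v(\xi_1)\le c+\sigma u\}\ge Q(b-u)$.*

We also use the volume bound: every subset of a ball of radius $R$ in $\mathbb R^n$ contains a $\delta$-net of itself with at most $(1+2R/\delta)^n$ points.

## 4 Theoretical results

### 4.1 Convexity of PSAA

For $s\ge0$ define

$$S(s)=\min_j\mathbb P\{\xi_{2j}>z_j^*+\sigma s\}.$$

If $g_j(x,w)\le z_j^*+\sigma s$ for some $j$, then $q(x,w)\ge S(s)$.

The next theorem rests on a dichotomy. Either a decision falls below the concave point so rarely that no sample sees it, or isoperimetry forces many samples to be moderately unfavorable. In the second case the PSAA constraint rejects the decision.

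**Theorem 1** *Let Assumptions 1 and 2 hold. Let $y\ge0$ and $s\ge2$ satisfy*

$$Q(y)\,S(s)>2\eta, \tag{2}$$

*and put $K=(1+2RL(y+s)/\sigma)^n$. Then, for every $N\ge1$,*

$$\mathbb P\{X_N(\eta)\text{ is not convex}\}\le mK\left[2N\,Q(y+s-2)+\exp\Big(-\frac{S(0)}{4S(s)}\Big)\right]. \tag{3}$$

*Proof.* The set

$$X'=\{x\in X:\ g(x,\hat\xi_1^t)\ge z^*,\ t=1,\dots,N\}$$

is convex. As in [6], $r_N$ is convex on $X'$, because each $g_j$ is concave in $x$ and $F$ is nondecreasing and concave above $z^*$. It therefore suffices to show that $X_N(\eta)\subset X'$.

Every $x\in X\setminus X'$ has $r_N(x)\ge S(0)/N$, so the inclusion always holds when $N\eta<S(0)$. Assume from now on that $N\ge S(0)/\eta$. By (2),

$$NQ(y)\ge 2S(0)/S(s). \tag{4}$$

Let $b=y+s-2$. Choose a net $\{x_i\}$ of $X$ with mesh $\sigma/(L(y+s))$ and at most $K$ points. Call a pair $(i,j)$ *good* if

$$\mathbb P\{g_j(x_i,\xi_1)\le z_j^*+\sigma\}<Q(b),$$

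and *bad* otherwise. For a bad pair, Lemma 1 with $u=s-2$ gives

$$\mathbb P\{g_j(x_i,\xi_1)\le z_j^*+\sigma(s-1)\}\ge Q(y).$$

Consider the following three events.

(a) For all $t$, $\ell(\hat\xi_1^t)\le L(y+s)$.

(b) For all good pairs and all $t$, $g_j(x_i,\hat\xi_1^t)>z_j^*+\sigma$.

(c) For each bad pair, at least $NQ(y)/2$ indices $t$ satisfy $g_j(x_i,\hat\xi_1^t)\le z_j^*+\sigma(s-1)$.

Markov's inequality gives $\mathbb P\{\ell(\xi_1)\le2L\}\ge1/2$. By Lemma 1 with Lipschitz constant $L$, event (a) fails with probability at most $NQ(b)$. Event (b) fails with probability at most $mKNQ(b)$. By the binomial Chernoff bound, event (c) fails with probability at most $mKe^{-NQ(y)/8}$. In view of (4), these three bounds add up to at most the right side of (3).

Suppose all three events occur. Let $x\in X_N(\eta)$ and let $x_i$ be a nearest net point. By (a),

$$|g_j(x,\hat\xi_1^t)-g_j(x_i,\hat\xi_1^t)|\le\sigma\qquad\text{for all }j,t.$$

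If $(i,j)$ were bad for some $j$, then (c) would give $r_N(x)\ge Q(y)S(s)/2>\eta$, which is false. Hence all pairs $(i,j)$ are good, and (b) gives $x\in X'$. ∎

The bound (3) deteriorates as $N$ grows. This cannot be avoided for any continuous scalar distribution.

**Theorem 2** *Let $m=1$, let $F$ be continuous, and let $\sigma>0$. There is $z_0$ with $F(z_0)<1$ and the following property. For each $b\ge1$ there is an instance satisfying Assumption 2, with $n=3$, $R=2$, $L=\sigma(b+2)$, scalar $\xi_1=W$ and $g$ affine in $x$, such that for all $N$ and all $\eta<1-F(z_0)$,*

$$\mathbb P\{X_N(\eta)\text{ is convex}\}\le\frac{\mathbb P\{\sigma W+\xi_2>z_0+\sigma b\}}{\eta}+2e^{-N\varphi(b+2)}. \tag{5}$$

*Proof.* Since $F$ is bounded and nonconstant, it is not concave on $\mathbb R$. So on some interval $[z_1,z_2]$ it falls below its chord $A$ at some point. For small $\delta>0$, the function

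$$F(z)-A(z)+\delta(z-z_1)(z_2-z)$$

takes a negative value on this interval and vanishes at its endpoints. Let $z_0$ be an interior minimizer. Then there are $c\in\mathbb R$ and $v_0>0$ such that

$$F(z_0+v)\ge F(z_0)+cv+\delta v^2\qquad\text{for }|v|\le v_0. \tag{6}$$

Averaging over $v=\pm v_0$ shows that $F(z_0)<1$.

Let $\psi(w)=\max\{0,\min\{w,1-w\}\}$ and $X=[0,1]\times[-1,1]^2$. Define

$$g(x,w)=z_0+\sigma\big[x_0(b-w)_++x_1\psi(w-b)+x_2\psi(w-b-1)\big].$$

The three terms vary on intervals with disjoint interiors, so $g$ is $\sigma$-Lipschitz in $w$. Assumption 2 holds with $\ell(w)=\sigma((b-w)_++1)$.

We have $r(1,0,0)\le\mathbb P\{\sigma W+\xi_2>z_0+\sigma b\}$. Each of the intervals $(b,b+1)$ and $(b+1,b+2)$ has normal probability at least $\varphi(b+2)$. Hence, outside an event whose probability is at most the right side of (5), both intervals contain a sample and $r_N(1,0,0)<\eta$. The latter follows from Markov's inequality. We show that $X_N(\eta)$ is then nonconvex.

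Since $r_N(0,0,0)=1-F(z_0)>\eta$, there is a smallest $\bar x_0\in(0,1)$ with $r_N(\bar x_0,0,0)=\eta$. Put

$$v_t=\sigma[x_1\psi(\hat\xi_1^t-b)+x_2\psi(\hat\xi_1^t-b-1)].$$

As $v_t=0$ whenever $\hat\xi_1^t\le b$,

$$r_N(x_0,x_1,x_2)=r_N(x_0,0,0)-\frac1N\sum_t\big[F(z_0+v_t)-F(z_0)\big].$$

Choose a small $(x_1,x_2)\ne0$ with $\sum_tv_t=0$ and $\max_t|v_t|\le v_0$. Some $v_t$ is nonzero, since both intervals contain a sample. By (6), the last sum is at least $\delta\sum_tv_t^2>0$, both for $(x_1,x_2)$ and for its negative. For $x_0$ slightly below $\bar x_0$, the points $(x_0,x_1,x_2)$ and $(x_0,-x_1,-x_2)$ are therefore feasible, while their midpoint is not. ∎

We now show that the two bounds meet. Suppose that, for some $\lambda,\alpha>0$,

$$-\log\mathbb P\{\xi_{2j}>z\}\sim\lambda z^\alpha\quad(z\to\infty),\qquad j=1,\dots,m. \tag{7}$$

Put $a=\log(1/\eta)$, $I(y,s)=y^2/2+\lambda(\sigma s)^\alpha$, and

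$$\Lambda=\Lambda(\eta)=\tfrac12\max\{(y+s)^2:\ y,s\ge0,\ I(y,s)\le a\}.$$

Note that $\Lambda\ge a$ and that $\Lambda$ grows at most polynomially in $a$.

**Theorem 3** *Fix $\sigma>0$, $\gamma\in(0,1)$, and a distribution of $\xi_2$ that has a concave point and satisfies (7). Let $\eta\to0$.*

*(i) For fixed $n$ and $R$, the probability that $X_N(\eta)$ is convex tends to one, uniformly over all $N\le e^{(1-\gamma)\Lambda}$ and all instances satisfying Assumptions 1 and 2 with $L\le\Lambda$.*

*(ii) If $m=1$ and $F$ is continuous, there are such instances, with $n=3$ and $R=2$, for which this probability tends to zero uniformly over all $N\ge e^{(1+\gamma)\Lambda}$.*

*Proof.* Write $\alpha'=\min\{2,\alpha\}$.

(i) Let $(y^*,s^*)$ attain the maximum defining $\Lambda$. Fix $\tau\in(0,1)$ with $\tau^2>1-\gamma$, and define $s_1$ by $\lambda(\sigma s_1)^\alpha=\sqrt a$. Take $y=\tau y^*$ and $s=\max\{\tau s^*,s_1\}$, so that $s\to\infty$. By (7) and the estimate $-\log Q(y)=y^2/2+O(\log(2+y))$,

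$$-\log\big(Q(y)S(s)\big)\le I(y,s)+o(a)\le(\tau^{\alpha'}+o(1))\,a.$$

Thus (2) holds for small $\eta$. Moreover,

$$\log K=O(\log a),\qquad Q(y+s-2)\le e^{-(\tau^2-o(1))\Lambda},\qquad 1/S(s)\ge e^{(1-o(1))\sqrt a}.$$

Both terms in (3) therefore tend to zero.

(ii) Fix $1<\tau_1<\tau<\sqrt{1+\gamma}$ and apply Theorem 2 with $b=\tau\sqrt{2\Lambda}$. Then $L\le\Lambda$ for small $\eta$, and $N\varphi(b+2)\to\infty$. With $V=(\xi_2-z_0)/\sigma$, it remains to prove that $\mathbb P\{W+V>b\}=o(\eta)$.

This event is covered by the events

$$\{W_+\ge i,\ V_+\ge s_i\},\qquad s_i=(b-i-1)_+,\quad i=0,\dots,\lceil b\rceil.$$

By independence and (7), for any fixed $\delta\in(0,1)$ each has probability at most $C_\delta e^{-(1-\delta)I(i,s_i)}$.

For small $\eta$ we have $i+s_i\ge b-1>\tau_1\sqrt{2\Lambda}$. The definition of $\Lambda$ then gives $I(i/\tau_1,s_i/\tau_1)>a$, and so $I(i,s_i)\ge\tau_1^{\alpha'}a$. Choose $\delta$ with $(1-\delta)\tau_1^{\alpha'}>1$. The number of events is polynomial in $a$, so their total probability is $o(\eta)$. ∎

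Table 1 lists the thresholds for the distributions considered in [6]. For $\alpha=2$, the value of $\Lambda$ follows from the Cauchy–Schwarz inequality. For $\alpha<2$ the variable $s$ dominates the maximum, and for $\alpha>2$ the variable $y$ does.

**Table 1** Worst-case threshold for $\log N$, to leading order, with $a=\log(1/\eta)$

| Distribution of $\xi_2$ | Threshold |
|---|---|
| Normal, variance 1 | $(1+\sigma^{-2})a$ |
| Exponential or gamma, scale $\vartheta$ | $\vartheta^2a^2/(2\sigma^2)$ |
| Weibull, tail $e^{-\lambda z^\alpha}$, $\alpha<2$ | $(a/\lambda)^{2/\alpha}/(2\sigma^2)$ |
| Weibull, $\alpha=2$ | $(1+1/(2\lambda\sigma^2))a$ |
| Weibull, $\alpha>2$ | $a$ |
| Uniform | $a$ |
| Student, $\nu$ degrees of freedom | $\eta^{-2/\nu}$, up to constant factors |

The last two rows fall outside (7). For the uniform distribution, the proof of Theorem 1 gives convexity whenever $N\eta<S(0)=1$, and Theorem 2 applies with $b=\tau\sqrt{2a}$ for any $\tau>1$. For the Student distribution, use Theorem 1 with $y=0$ and $s=c\eta^{-1/\nu}$ for small $c$. Then use Theorem 2 with $b=C\eta^{-1/\nu}$, where a large $C$ makes the first term of (5) smaller than any prescribed constant.

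### 4.2 PSAA versus SAA

In this subsection $\xi_2$ is jointly normal with standard marginals and any correlation matrix. Prékopa [18] proved that $(\sqrt{m-1},\dots,\sqrt{m-1})$ is a concave point; singular matrices follow by a limit. Put

$$\rho=\frac{\sigma^2}{1+\sigma^2},$$

so that $\Lambda=a/\rho$. For the constraint $x\ge\sigma W+\xi_2$, the number $\rho$ is the share of the variance that is sampled.

The next lemma is a hypercontractive estimate, and its proof adapts the differential argument of Gross [10]. For sums of normal variables, the variance reduction achieved by conditioning is studied in [1].

**Lemma 2** *Let $\xi_1$ be as in Assumption 2, let $v_1,\dots,v_m$ be $\sigma$-Lipschitz, and let $h=1-F(v_1(\xi_1),\dots,v_m(\xi_1))$. For $p\ge1$,*

$$\mathbb Eh^p\le m^p(\mathbb Eh)^{p/(1-\rho+\rho p)}.$$

*Proof.* Let $v=\min_jv_j\circ T$. Since $Q(v(W))\le h\le mQ(v(W))$, it suffices to treat $m=1$ and $h=Q(v(W))$.

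Let $Z$ be standard normal and $\mu=\mathbb E[Z\mid Z>z]=\varphi(z)/Q(z)$. Jensen's inequality gives $e^{\mu^2}\le\mathbb E[e^{\mu Z}\mid Z>z]\le e^{\mu^2/2}/Q(z)$. Hence $\varphi^2\le2Q^2\log(1/Q)$, and almost everywhere

$$\|\nabla h^{p/2}\|^2\le\tfrac12p^2\sigma^2h^p\log(1/h).$$

The Gaussian logarithmic Sobolev inequality [10, 14] states that

$$\mathbb E[u^2\log u^2]-\mathbb Eu^2\log\mathbb Eu^2\le2\mathbb E\|\nabla u\|^2$$

for Lipschitz $u$. Apply it to $u=h^{p/2}$, and set $H(p)=-\log\mathbb Eh^p>0$. Dividing by $\mathbb Eh^p$ gives $H-pH'\le p^2\sigma^2H'$. Thus $(\log H)'\ge1/(p(1+\sigma^2p))$, and integration from $1$ to $p$ yields

$$H(p)\ge\frac{p(1+\sigma^2)}{1+\sigma^2p}H(1)=\frac{p}{1-\rho+\rho p}H(1).\qquad∎$$

We combine Lemma 2 with a covering argument, as in [15]. We use moments of order at most two, since the variance can overstate the sample size needed for an average [5].

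**Theorem 4** *Let Assumption 2 hold and let $\xi_2$ be normal as above. For $\varepsilon\in(0,1)$ and real $k\ge2$, put*

$$\eta'=(1-\varepsilon/2)\eta,\qquad\theta_k=\frac{\rho k}{k-1+\rho}<1,\qquad D=2\Big(\frac{8m}{\varepsilon}\Big)^k\eta^{-\theta_k}.$$

*Then*

$$\mathbb P\{X_N(\eta')\not\subset X(\eta)\}\le\Big(1+\frac{4mRL}{\varepsilon\eta}\Big)^ne^{-N/D}, \tag{8}$$

*and, for each $x\in X((1-\varepsilon)\eta)$,*

$$\mathbb P\{x\notin X_N(\eta')\}\le(D/N)^{1/(k-1)}. \tag{9}$$

*In particular, suppose $X((1-\varepsilon)\eta)\ne\emptyset$. Except with probability at most the sum of these bounds, the PSAA problem at level $\eta'$ has optimal solutions and all of them are $\varepsilon$-solutions.*

*Proof.* Let $p=k/(k-1)\in(1,2]$ and $B(u)=m^ku^{-\theta_k}$. For $h$ as in Lemma 2,

$$\mathbb Eh\le u\quad\Longrightarrow\quad\mathbb E(h/u)^p\le B(u)^{p-1}. \tag{10}$$

To prove (8), let $\delta=\varepsilon\eta/(2mL)$ and take a $\delta$-net $\{x_i\}$ of $X\setminus X(\eta)$ with at most $(1+2R/\delta)^n$ points. Define

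$$v_{ij}(w)=\sup\{g_j(x,w):x\in X,\ \|x-x_i\|\le\delta\},\qquad h_i=1-F(v_{i1},\dots,v_{im}).$$

Each $v_{ij}$ is $\sigma$-Lipschitz and at most $g_j(x_i,\cdot)+\delta\ell$. Since $F$ is $\frac12$-Lipschitz in each coordinate,

$$r_i:=\mathbb Eh_i(\xi_1)\ge\eta-m\delta L/2=(1-\varepsilon/4)\eta.$$

If some $x\in X_N(\eta')$ lies within $\delta$ of $x_i$, then $h_i\le q(x,\cdot)$. The sample mean of $h_i$ is then at most $\eta'\le(1-\varepsilon/4)r_i$.

To bound the probability of this last event, let $Y=h_i(\xi_1)/r_i$ and $B=B(r_i)\le2m^k\eta^{-\theta_k}$. The inequality $e^{-u}\le1-u+u^p$ for $u\ge0$ and (10) give $\mathbb Ee^{-\zeta Y}\le\exp(-\zeta+\zeta^pB^{p-1})$ for $\zeta>0$. With $\zeta=(\varepsilon/8)^{k-1}/B$, the sample mean $\bar Y$ satisfies

$$\mathbb P\{\bar Y\le1-\varepsilon/4\}\le e^{N(-\zeta\varepsilon/4+\zeta^pB^{p-1})}=e^{-N(\varepsilon/8)^k/B}\le e^{-N/D}.$$

A union bound over the net gives (8).

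To prove (9), let $Y=q(x,\xi_1)/\eta$, $B=B(\eta)$ and $A=N\varepsilon/2$. Then $\mathbb EY\le1-\varepsilon$. Truncation at $A$, Chebyshev's inequality and (10) give

$$\mathbb P\{\bar Y>1-\varepsilon/2\}\le N\,\mathbb P\{Y>A\}+\frac{N\,\mathbb E[Y^2;Y\le A]}{A^2}\le\frac{2NB^{p-1}}{A^p}\le\Big(\frac DN\Big)^{p-1}.$$

Finally, $r$ and $r_N$ are continuous, so all the feasible sets are compact. The last assertion follows by applying (9) to a minimizer of $f$ over $X((1-\varepsilon)\eta)$. ∎

For $\kappa\ge0$, let $\Gamma(\rho,\kappa)=\inf_{k\ge2}(k\kappa+\theta_k)$. With $u=k-1+\rho$, the expression to minimize equals $\rho+(1-\rho)\kappa+u\kappa+\rho(1-\rho)/u$. Writing $\kappa_0(\rho)=\rho(1-\rho)/(1+\rho)^2$, we obtain

$$\Gamma(\rho,\kappa)=\begin{cases}\big(\sqrt\rho+\sqrt{(1-\rho)\kappa}\big)^2,&\kappa\le\kappa_0(\rho),\\[2pt]2\kappa+2\rho/(1+\rho),&\kappa\ge\kappa_0(\rho).\end{cases} \tag{11}$$

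In particular $\Gamma(\rho,0)=\rho$. For $\varepsilon=\eta^\kappa$, the exponent $\Gamma$ is always smaller than the exponent $1+2\kappa$ of the SAA sample size in section 2.

**Theorem 5** *Let $\xi_2$ be normal as above, and fix $\sigma,\gamma>0$ and $\kappa\ge0$. Let $\eta\to0$, with $\varepsilon=\varepsilon(\eta)\in(0,1/2]$ and $\log(1/\varepsilon)/\log(1/\eta)\to\kappa$. Consider instances satisfying Assumptions 1 and 2 with $L\le\Lambda$ and $X((1-\varepsilon)\eta)\neq\emptyset$.*

*(i) For fixed $n,m,R$ and $N\ge\eta^{-\Gamma(\rho,\kappa)-\gamma}$, PSAA at level $\eta'$ returns an $\varepsilon$-solution with probability tending to one, uniformly over the instances.*

*(ii) There are pairs of instances with $n=m=R=L=1$, differing only in the distribution of $\xi_1$, with the following property. Any method that accesses this distribution only through $N\le\eta^{-\Gamma(\rho,\kappa)+\gamma}$ independent samples fails to return an $\varepsilon$-solution, on one of the two instances, with probability at least $1/2-o(1)$.*

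*Proof.* For (i), apply Theorem 4 with a fixed $k$ such that $k\kappa+\theta_k<\Gamma+\gamma$.

For (ii) we use the two-point method [19]. Let $\sigma'\le\sigma$ and $\rho'=\sigma'^2/(1+\sigma'^2)$. Take

$$X=[-1,1],\qquad f(x)=x,\qquad g(x,w)=\omega\sqrt{1+\sigma'^2}+x-\sigma w,$$

where $\omega$, chosen below, satisfies $\eta/2\le Q(\omega)\le2\eta$. Thus $Q(b\omega)=\eta^{b^2+o(1)}$ for fixed $b>0$.

We construct two distributions whose risk functions satisfy $r^0(0)\le(1-\varepsilon)\eta$ and $r^1(0)>\eta$. Risk decreases in $x$, so an $\varepsilon$-solution is nonpositive in the first instance and positive in the second. It then suffices that the total variation distance between the two sample distributions tends to zero. In both constructions the risks at $x=1$ are at most $2Q(\omega+(1+\sigma'^2)^{-1/2})=o(\eta)$, so the nonemptiness condition holds.

Let $U$ be standard normal and independent of $\xi_2$, and let $V=\sqrt{\rho'}\,U+\sqrt{1-\rho'}\,\xi_2$. For $0<b\le1$,

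$$Q(b\omega)\,Q\Big(\frac{(1-b\sqrt{\rho'})\omega}{\sqrt{1-\rho'}}\Big)=\eta^{1+J+o(1)},\qquad J=\frac{(b-\sqrt{\rho'})^2}{1-\rho'}. \tag{12}$$

*Case $\kappa=0$.* Take $\sigma'=\sigma$, $Q(\omega)=2\eta$ and $0<b<\sqrt\rho$. Let $\xi_1=\min\{U,b\omega\}$ in the first instance and $\xi_1=U$ in the second. Then $r^1(0)=2\eta$.

The risk $r^0(0)$ is the sum of (12) and $\mathbb P\{V>\omega,\ U\le b\omega\}$. Conditioning on $V$ bounds the latter by $Q(\omega)\,Q((\sqrt\rho-b)\omega/\sqrt{1-\rho})$. Since $J>0$, we get $r^0(0)=o(\eta)$. The two samples can be coupled to agree except with probability $NQ(b\omega)$. This tends to zero if $b^2>\rho-\gamma$.

*Case $\kappa>0$.* Take $\sigma'<\sigma$ and $Q(\omega)=(1-\varepsilon)\eta$. Choose $b\in[\sqrt{\rho'},1]$ and $\beta>0$ with $\beta+J<\kappa$, and put $\delta=\eta^\beta$. Let $\xi_1=(\sigma'/\sigma)U$ in the first instance. In the second, replace $U$ by a variable with distribution function $G$ and density

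$$G'(u)=\varphi(u)\,\frac{1+\delta\,\mathbf 1\{u>b\omega\}}{1+\delta Q(b\omega)}.$$

We first check Assumption 2. The ratio $G'/\varphi$ lies between $(1+\delta)^{-1}$ and $1+\delta$, so $\min\{G,1-G\}\le(1+\delta)\min\{\Phi,Q\}$. The function $\varphi\circ\Phi^{-1}$ is concave, symmetric about $1/2$, and zero at $0$. It follows that $\varphi(\Phi^{-1}(G))\le(1+\delta)\varphi\le(1+\delta)^2G'$. Hence $G^{-1}\circ\Phi$ is $(1+\delta)^2$-Lipschitz, and $T=(\sigma'/\sigma)\,G^{-1}\circ\Phi$ is 1-Lipschitz for small $\eta$.

We have $r^0(0)=(1-\varepsilon)\eta$. The inequality $r^1(0)>\eta$ is equivalent to

$$\delta\big(\mathbb P\{V>\omega,\ U>b\omega\}-\eta Q(b\omega)\big)>\varepsilon\eta.$$

The probability here is at least (12). Also $b^2-J=1-(1-b\sqrt{\rho'})^2/(1-\rho')\ge\rho'>0$, so $\eta Q(b\omega)$ is negligible in comparison. The inequality therefore holds for small $\eta$, because $\beta+J<\kappa$.

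The $\chi^2$ divergence of the second distribution from the first is at most $\delta^2Q(b\omega)=\eta^{2\beta+b^2+o(1)}$. The total variation distance between the samples is at most $((1+\chi^2)^N-1)^{1/2}$. It tends to zero if $2\beta+b^2>\Gamma(\rho,\kappa)-\gamma$.

It remains to choose the parameters. If $\kappa>\kappa_0(\rho')$, take $b=2\sqrt{\rho'}/(1+\rho')$, so that $J=\kappa_0(\rho')$, and let $\beta\uparrow\kappa-J$. Otherwise let $b\uparrow\sqrt{\rho'}+\sqrt{(1-\rho')\kappa}$, which is at most $1$, and let $\beta\downarrow0$. In both cases $2\beta+b^2$ approaches $\Gamma(\rho',\kappa)$, by (11). Since $\Gamma$ is continuous, taking $\sigma'$ close to $\sigma$ completes the proof. ∎

Theorem 3(i), applied at level $\eta'$, and Theorem 5(i) with $\kappa=0$ give the following.

**Corollary 1** *In the setting of Theorem 5, fix $n,m,R$ and $\varepsilon$. If*

$$\eta^{-\rho-\gamma}\le N\le\eta^{-1/\rho+\gamma},$$

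*then, with probability tending to one as $\eta\to0$, the PSAA problem at level $\eta'$ is convex and its optimal solutions are $\varepsilon$-solutions.*

By Theorems 3(ii) and 5(ii), neither exponent can be improved over this class of instances.

The factor $K$ in (3) grows exponentially with $n$. For large $n$ one can add the constraints $g(x,\hat\xi_1^t)\ge z^*$ to the PSAA problem. The feasible set is then always convex, and (8) still holds. If $x\in X(\eta)$ and $(y,s)$ satisfies (2), then $\mathbb P\{g_j(x,\xi_1)\le z_j^*\}<Q(y+s)$, since otherwise Lemma 1 would give $r(x)\ge Q(y)S(s)>\eta$. The added constraints therefore increase the bound (9) by at most $mNQ(y+s)$, which does not depend on $n$.

## 5 Bilinear chance constraints

Consider the constraint studied in section 5 of [6],

$$\mathbb P\{M(x)\xi_1\ge\xi_2\mathbf e_m\}\ge1-\eta,$$

where $M(x)$ is affine with rows $M_j(x)$, $\mathbf e_m$ is the all-ones vector, and $X$ is compact and convex. Let $\xi_2$ be a scalar with a concave point.

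This is a single constraint with the concave function $g(x,w)=\min_jM_j(x)w$. Our results therefore apply with $m=1$, whatever the number of rows. If $\xi_1$ is a $c$-Lipschitz image of a standard normal vector, rescaling gives Assumption 2 with $\ell(w)$ proportional to $\|w\|$ and

$$\sigma=c\max_{x\in X,\ j}\|M_j(x)\|.$$

For normal $\xi_1$, one can take $c^2$ equal to the largest eigenvalue of the covariance matrix. For $\xi_1$ uniform on a box with longest side $d$, applying $\Phi$ to each coordinate gives $c=d/\sqrt{2\pi}$.

For example, let $\xi_2$ be standard normal. If $\sigma=1$, the range in Corollary 1 runs from about $\eta^{-1/2}$ to $\eta^{-2}$ samples. If $\sigma=1/2$, it runs from about $\eta^{-1/5}$ to $\eta^{-5}$. If $\xi_2$ is instead exponential or gamma, PSAA is convex with probability tending to one for every sample size polynomial in $1/\eta$.

## 6 Conclusions

Under Assumptions 1 and 2, and at small risk levels, the PSAA constraint itself keeps feasible decisions above the concave point with high probability, up to a critical sample size. For Weibull-type tails and fixed dimensions, we determined the worst-case value of this size on the logarithmic scale. For normal noise, PSAA also attains the minimax sample size exponent. We have not determined the lower order factors in these thresholds or their optimal dependence on $n$ and $m$.
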